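# The Price of Mixing: Tight Limits on Mixed-Sample SGD for Supervised Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-sample SGD of Deng and Kpotufe decides at each step whether to draw a source or a target example, and matches the better of the rates offered by either sample alone. In linear regression, the two samples together can support a much faster rate. We determine how much of this gain *any* sampling rule can capture.

Suppose the minimax rate is $G$ times smaller than the target-only rate, and the target covariance has condition number at most $\kappa$. In the worst case, the best mixed-sample procedure exceeds the minimax rate by a factor of order
$$\bar\kappa\log(eG^{1/3}/\bar\kappa),\qquad \bar\kappa=\min\{\kappa,G^{1/3}\}.$$
In dimension $d$ this factor reaches $\log d$ for isotropic targets and $d^{1/3}$ in general. Under a step-size condition, the lower bound holds even for rules that observe the whole trajectory and know the true parameters. The upper bound needs no knowledge of source quality, and is attained by a schedule that finishes on the source. Fixed mixtures pay $G^{1/3}$ for every $\kappa$.

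## 1 Introduction

In supervised transfer learning, a learner holds $n_P$ labeled examples from a source $P$ and $n_Q$ from a target $Q$, and seeks small excess risk $\mathcal E_Q$. Deng and Kpotufe [1] run SGD while adapting the rate at which each sample is used. For linear regression with unit noise, their guarantee is
$$\mathcal E_Q(\hat\theta)\lesssim\min\{\epsilon_Q,\ \lambda_{\max}(\Sigma_P^{-1}\Sigma_Q)\,\epsilon_P+\mathcal E_Q(\theta_P^*)\},\qquad \epsilon_P=\frac d{n_P},\quad \epsilon_Q=\frac d{n_Q}.\tag{1}$$

If the source is reliable in all but a few directions, one can do much better by spending the target data on those directions only. This gives a *joint rate* $\epsilon_{PQ}$, which can be $d$ times smaller than (1). We ask whether a better sampling rule would let SGD reach it.

No rule does, and we find the exact order of the loss. Write $G=\epsilon_Q/\epsilon_{PQ}$. For $G$ between a large constant and $d$, the worst-case risks are as follows.

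| Procedures | Risk divided by $\epsilon_{PQ}$ |
|---|---|
| The convex program tracked in [1] | $G$ |
| Weighted ERM with the best weight | $G^{1/3}$ |
| Mixed-sample procedures with the best adaptive rule | $\bar\kappa\log(eG^{1/3}/\bar\kappa)$ |
| Unrestricted estimators | $1$ |

So (1) can be improved polynomially by mixing, and varying the mixture over time helps further when the target is well conditioned. On our hard instances, however, no mixed-sample procedure improves on (1) by more than a constant.

The difficulty in the lower bound is that an adaptive rule is a controller. Its output is nonlinear in the labels, and it can wait for favorable SGD noise, so no bias–variance formula applies. We instead construct a convex set that contains only poor predictors and that neither source nor target updates are likely to leave.

**Further Background.** The rate (1) is optimal when only the quantities appearing in it are specified [2]. Zhang et al. [3] obtain minimax rates in terms of all generalized eigenvalues, by interpolating the two ERMs coordinatewise. Our joint rate is a variant of theirs, with closeness measured in the spirit of [4]. We use it as a benchmark and claim no novelty for it.

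For a single sample, Dhillon et al. [5] separate ridge regression from principal component regression by a factor $d^{1/3}$. Our use of a two-level spectrum, and the cube-root balance for a fixed mixture, go back to their example. Kim et al. [6] give instance-wise polynomial separations for a broad class of spectral filters. Those results do not cover SGD or switching between two objectives. The table shows that switching changes the answer.

Pretraining followed by fine-tuning is analyzed in [7]. Under commuting power-law spectra and a shared regressor, there are regimes where both ridge regression on a mixture [8] and fine-tuning [9] attain the joint minimax exponent. Our results describe the worst case once the spectra are arbitrary and the regressors may differ. The proofs use an exponential drift argument in the style of Hajek [10], and Lepski's selection method [11].

## 2 Setup and Preliminaries

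**Data and Risks.** For $\mu\in\{P,Q\}$, let $S_\mu\sim\mu^{n_\mu}$ be independent samples in $\mathbb R^d\times\mathbb R$. Write $\Sigma_\mu=\mathbb E_\mu XX^\top$, and let $\hat\Sigma_\mu$, $\hat R_\mu$, $\hat\theta_\mu$ be the empirical covariance, empirical squared risk and ERM. Let $\|v\|_\mu^2=v^\top\hat\Sigma_\mu v$, and let $\|v\|$ be the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Assumption 1.** Under each $\mu$, $X$ is bounded, $\Sigma_\mu$ is invertible, and $Y=X^\top\theta_\mu^*+\xi$ with $\mathbb E[e^{u\xi}\mid X]\le e^{u^2/2}$ for all $u$.

The excess risk is then $\mathcal E_\mu(\theta)=(\theta-\theta^*_\mu)^\top\Sigma_\mu(\theta-\theta^*_\mu)$.

**Assumption 2.** The event $\Omega=\{\frac12\Sigma_\mu\preceq\hat\Sigma_\mu\preceq\frac32\Sigma_\mu\text{ for }\mu=P,Q\}$ has probability at least $0.99$.

The generalization analysis of [1] uses the same event.

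**Relating $P$ to $Q$.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$, with $\lambda_{d+1}=0$. Let $\kappa_Q$ be the condition number of $\Sigma_Q$.

**Definition 1 (Joint rate).** The pair $(P,Q)$ is *$(a,b)$-close* if some $\theta^\circ$ has $\mathcal E_P(\theta^\circ)\le a$ and $\mathcal E_Q(\theta^\circ)\le b$. The corresponding joint rate is
$$\epsilon_{PQ}=\min\Big\{\epsilon_Q,\ \ b+\min_{0\le k\le d}\Big[\frac k{n_Q}+a\lambda_{k+1}+\sum_{i>k}\frac{\lambda_i}{n_P}\Big]\Big\}.\tag{2}$$

With $\theta^\circ=\theta_P^*$, the choice $k=0$ already gives a rate no larger than (1).

**Definition 2 (Price of mixing).** For $\kappa\in[1,\infty]$ and $G\ge1$, let
$$\Pi(\kappa,G)=\bar\kappa\log(eG^{1/3}/\bar\kappa),\qquad\bar\kappa=\min\{\kappa,G^{1/3}\}.$$
For $G<1$, let $\Pi(\kappa,G)=1$.

By differentiation, $\Pi$ is nondecreasing in both arguments, $\Pi/\kappa$ is nonincreasing in $\kappa$, and $\Pi/G$ is nonincreasing in $G$.

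## 3 Procedures

**Mixed-Sample Procedures.** Let $g(\theta;x,y)=(y-x^\top\theta)x$, and let $\bar g_\mu(\theta)=-\frac12\nabla\hat R_\mu(\theta)$ be its mean over $S_\mu$.

**Definition 3.** A *mixed-sample procedure* with horizon $T$ and step scale $\bar\eta$ fixes a lag $\ell\ge0$, starts at $\theta_0=0$, and makes at most $T$ steps of the following kinds.

- *Gradient step.* Choose $\mu_1,\dots,\mu_r\in\{P,Q\}$ and $\eta_i\ge0$ with $\sum_i\eta_i\le\bar\eta/(1+8\ell)$. Choose a convex combination $\tilde\theta_t=\sum_{u\ge0}p_u\theta_{t-u}$ of the iterates obtained since the last implicit step, with $\sum_u up_u\le\ell$. Then draw examples $(x_i,y_i)$, each uniform on $S_{\mu_i}$ given the past and these choices, and set
$$\theta_{t+1}=\theta_t+\textstyle\sum_i\eta_i\,g(\tilde\theta_t;x_i,y_i).$$
- *Implicit step.* Choose $\alpha_1,\dots,\alpha_4\ge0$, not all zero, and let $\theta_{t+1}$ minimize
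$$\alpha_1\hat R_P(\theta)+\alpha_2\hat R_Q(\theta)+\alpha_3\|\theta\|^2+\alpha_4\|\theta-\theta_t\|^2.\tag{3}$$

The output is any convex combination of the iterates, optionally followed by one more implicit step. All choices may depend on the full samples, the past, and auxiliary randomness.

The choice $\ell=0$ gives SGD, with or without mini-batches, under an arbitrary sampling rule. Taking $\tilde\theta_{t+1}=\beta\tilde\theta_t+(1-\beta)\theta_{t+1}$ gives heavy-ball momentum, with $\ell=\beta/(1-\beta)$.

Implicit steps include weighted ERM, hypothesis transfer and, by the KKT conditions, projection onto $\{\hat R_Q\le v\}$ for any $v>\min\hat R_Q$. In particular, the algorithm of [1] is covered whenever its effective step sizes are at most $\bar\eta$. In the notation of [1], these are $2\eta(1+\lambda_t)$.

**A Two-Phase Schedule.** Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\hat\Sigma_P^{-1}\hat\Sigma_Q$, and let $C_0$ be the constant of Lemma 4 below.

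> **Algorithm 1 (Mix, then return to the source).**
>
> *Input:* $\tau\in(0,1)$, and an upper bound $\hat\kappa\le\infty$ on the condition number of $\hat\Sigma_Q$.
>
> Let $\mathcal I=\{k_0,2k_0,4k_0,\dots,k_{\max}\}$, where $k_0=\lceil\log(4/\tau)\rceil$ and $k_{\max}$ is the first term that is at least $d$. Set $\theta^{(k_{\max})}=\hat\theta_Q$. For every other $k\in\mathcal I$:
>
> 1. Set $\bar\lambda=\hat\lambda_{k+1}$, $\ \bar\kappa=\min\{\hat\kappa,(d/k)^{1/3}\}$, and $s=\lceil\log(d/(k\bar\kappa^3))\rceil$.
> 2. Let $\theta$ minimize $\bar\kappa\bar\lambda\,\hat R_P+\hat R_Q$.
> 3. Repeat $s$ times: $\theta\leftarrow\arg\min_{\theta'}\ \bar\lambda\hat R_P(\theta')+\lambda_{\min}(\hat\Sigma_Q)\|\theta'-\theta\|^2$. Call the result $\theta^{(k)}$.
>
> Let $r_k^2=C_0\,(k/n_Q)\,\Pi(\hat\kappa,d/k)$.
>
> *Output:* $\theta^{(k)}$ for the smallest $k\in\mathcal I$ such that $\|\theta^{(k)}-\theta^{(k')}\|_Q\le2r_{k'}$ for all $k'\ge k$ in $\mathcal I$.

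The output is reached by $O(\log d)$ implicit steps with data-dependent coefficients, so this is a mixed-sample procedure. With $\hat\kappa=\infty$ we have $s=0$, and the output is a weighted ERM.

## 4 Main Results

**Theorem 1 (Lower bound).** There are universal constants $C,c>0$ for which the following holds. Let $\kappa\in[1,\infty]$, $C\le G\le d$, $n_Q\ge Cd\log d$ and $n_P\ge CGn_Q$. Put $\rho=\epsilon_Q/G$. Then there is a $(\rho,0)$-close pair satisfying Assumptions 1 and 2, with $\kappa_Q\le\kappa$ and $\rho\le\epsilon_{PQ}\le3\rho$, on which every mixed-sample procedure with horizon $T\ge1$ and step scale $\bar\eta\le1/(2d)$ has
$$\mathcal E_Q(\hat\theta)\ \ge\ c\,\rho\,\Pi(\kappa,G)$$
with probability at least $0.99-2Te^{-c\rho/\bar\eta}$. This holds even if the procedure knows $P$ and $Q$. On the same pair, the right side of (1) is $O(\rho\,\Pi(\kappa,G))$.

The probability is at least $0.98$ whenever
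$$\bar\eta\le\min\{1/(2d),\ c\rho/\log(200T)\}.\tag{4}$$

**Theorem 2 (Upper bound).** Under Assumption 1, let $(P,Q)$ be $(a,b)$-close, and put $M=\epsilon_{PQ}+\log(4/\tau)/n_Q$. Given $\Omega$, with probability at least $1-\tau$, Algorithm 1 satisfies
$$\mathcal E_Q(\hat\theta)\lesssim M\,\Pi(\hat\kappa,\epsilon_Q/M).$$
If $\hat\kappa$ is the condition number of $\hat\Sigma_Q$, it can be replaced by $\kappa_Q$ in this bound.

The next proposition shows that $\epsilon_{PQ}$ is the minimax rate whenever it is at least $1/n_Q$.

**Proposition 1 (Benchmark).**

(i) In the setting of Theorem 2, some estimator that does not know $(a,b)$ achieves $\mathcal E_Q(\hat\theta)\lesssim M$ with the same probability.

(ii) Fix $a,b$ and covariate marginals satisfying Assumption 1. For every estimator there is an $(a,b)$-close pair, with these marginals and standard Gaussian noise, on which $\mathcal E_Q(\hat\theta)\gtrsim\epsilon_{PQ}$ with probability at least $1/3$.

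**Corollary 1 (Exact prices).** Take parameters as in Theorem 1. Consider all pairs that satisfy Assumptions 1 and 2, have $\kappa_Q\le\kappa$, and admit a joint rate $\epsilon_{PQ}\le3\rho$. The smallest risk that can be guaranteed on all of them with probability $0.9$ is of order

- $\rho$, for unrestricted estimators;
- $\rho\,\Pi(\kappa,G)$, for mixed-sample procedures satisfying (4);
- $\rho\,G^{1/3}$, for weighted ERM with a data-dependent weight.

**Remark 1 (Step sizes).** Steps of order $1/\sqrt T$, as in [1], satisfy (4) for all large $T$. When $\rho$ exceeds a large multiple of $\log(200T)/d$, condition (4) only requires $\bar\eta\le1/(2d)$. For plain SGD on our instance, this is essentially the requirement that an update not overshoot its example's label.

For instance, take $\kappa=\infty$, $n_Q\asymp d\log d$, $T$ polynomial in $d$, and $\rho\asymp(\log d)/d$. Then every such SGD has risk $\gtrsim n_Q^{-2/3}$, while the minimax rate is $O(n_Q^{-1}\log^2n_Q)$.

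**Remark 2 (The program of [1]).** That program minimizes $\hat R_P$ subject to $\|\theta-\hat\theta_Q\|_Q^2\le C'\epsilon_Q$, for a large constant $C'$. Its solution is either $\hat\theta_P$ or a boundary point. With high probability $\|\hat\theta_Q-\theta_Q^*\|_Q^2\le C'\epsilon_Q/4$, and then every boundary point has risk $\asymp\epsilon_Q$ on $\Omega$.

Now use the construction of Section 5.1 with $q=1$ and $L=G$. There $\mathcal E_Q(\hat\theta_P)=\epsilon_Q/2$ and $\epsilon_{PQ}\le3\rho$. This gives the first row of the table.

## 5 Analysis Overview

The lemmas stated here are proved in the appendices. We have not optimized the constants, which are large.

### 5.1 Lower Bound Analysis

**The Instance.** Set
$$q=\min\{\kappa,(G/C)^{1/3}\},\qquad L=\tfrac1{200}\log(G/q^3),\qquad h^2=qL\rho.$$
Then $1\le q\le d$ and $qL\asymp\Pi(\kappa,G)$. Since $L\ge(\log C)/200$, taking $C$ large makes $L$ as large as we need. Also $\rho\le h^2\le\epsilon_QLe^{-200L}\le1/4$.

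Let $D=d-1$, and index coordinates by $0,\dots,D$. Put $u_0=\sqrt{2q}\,e_0$ and $u_j=\sqrt{2D}\,e_j$ for $j\ge1$. Each example has an index $J$, which is $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,D\}$.

- Under $Q$, $X=u_J$ and $Y=h\,\mathbb 1\{J=0\}+\xi$, where $\xi$ is an independent uniform sign.
- Under $P$, $X=u_0/\sqrt{qL}$ if $J=0$ and $X=u_J$ otherwise. The label is $Y=0$.

Thus
$$\Sigma_Q=\mathrm{diag}(q,1,\dots,1),\quad\Sigma_P=\mathrm{diag}(1/L,1,\dots,1),\quad\theta_P^*=0,\quad\theta_Q^*=he_0/\sqrt{2q}.$$
Since $\mathcal E_P(\theta_Q^*)=\rho/2$, the pair is $(\rho,0)$-close. The eigenvalues $\lambda_i$ are $qL,1,\dots,1$. Hence $\epsilon_{PQ}\ge\rho$, and $k=1$ in (2) gives $\epsilon_{PQ}\le3\rho$. The right side of (1) is at most $qL\epsilon_P+h^2/2\le2h^2$.

Write $z_j(\theta)=u_j^\top\theta$. An update on an example of index $j$ affects only $z_j$, and for either sample
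$$z_j\big(g(\theta;x,y)\big)=\|x\|^2\big(y-z_j(\theta)\big),\qquad\|x\|^2\le2d,\quad|y|\le3/2.\tag{5}$$
Let $\mathcal B=\{\theta:\max_j|z_j(\theta)|\le2\}$.

We track two linear functionals. The first measures progress on coordinate $0$, and the second measures target noise fitted on the other coordinates.

**Lemma 1 (Mean updates).** With probability at least $0.99$ over the samples, $\Omega$ holds, and there are $\mathcal J\subseteq\{1,\dots,D\}$ and $\pi,\pi'\in[\frac12,\frac32]$ such that
$$A=\frac{z_0}h,\qquad B=\frac1{hD}\sum_{j\in\mathcal J}z_j$$
satisfy, for all $\theta\in\mathcal B$,
$$\begin{aligned}A(\bar g_P(\theta))&=-\pi'A(\theta)/L,&B(\bar g_P(\theta))&\ge-B(\theta)-\tfrac1{16},\\ A(\bar g_Q(\theta))&\le\pi q\,(2-A(\theta)),&B(\bar g_Q(\theta))&\ge-B(\theta)+112\,qLe^{90L}.\end{aligned}$$

Fix samples in this event. Informally, target updates cannot raise $A$ without raising $B$ by exponentially more. Source updates can shrink $B$ only by a factor $e^{O(L)}$ before the progress in $A$ is lost. We encode this with the convex functions
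$$\phi_1=-4B,\qquad\phi_2=4A-\frac{\log(1+B)}{8L},$$
and the set
$$K=\{\theta\in\mathcal B:\ \phi_1(\theta)\le2,\ \phi_2(\theta)\le2\}.$$
This set is compact and convex, contains $0$, and has $B\ge-1/2$ throughout.

Every point of $K$ is a poor predictor. Indeed, if $A\ge3/4$, then $\phi_2\le2$ forces $\log(1+B)\ge8L$, and so $B\ge1$. By Cauchy–Schwarz, every $\theta\in K$ therefore has
$$\mathcal E_Q(\theta)=\frac{(z_0-h)^2}2+\frac1{2D}\sum_{j\ge1}z_j^2\ \ge\ \frac{h^2}2\big[(A-1)^2+B^2\big]\ \ge\ \frac{h^2}{32}.\tag{6}$$

**Lemma 2 (Inward drift).** Let $\theta,\tilde\theta\in K$ differ by at most $1/16$ in each of $A$ and $B$, and suppose $\phi_i(\theta)\ge1$. For each $\mu\in\{P,Q\}$ there is $\omega\ge1/(8L)$ such that
$$\nabla\phi_i(\theta)^\top\bar g_\mu(\tilde\theta)\le-\omega,\qquad\max_{(x,y)\in S_\mu}\big|\nabla\phi_i(\theta)^\top g(\tilde\theta;x,y)\big|^2\le2048\,\omega/\rho.$$

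**Lemma 3 (Implicit steps).** An implicit step from $\theta\in K$ leads to a point $\theta^+\in K$ with $\phi_i(\theta^+)\le\max\{1,\phi_i(\theta)\}$ for $i=1,2$.

**Proof of Theorem 1.** Let $\Lambda=\rho/(2048\bar\eta)$. We show that all iterates stay in $K$ with probability at least $1-2Te^{-\Lambda/2}$. We may assume $\Lambda\ge1$, since the claim is otherwise vacuous.

Suppose $\theta_0,\dots,\theta_t\in K$ and the next step is a gradient step. By convexity, $\tilde\theta_t\in K$. We first treat a single example with step size $\eta$.

*The box is preserved.* By (5), each earlier gradient step changed any $z_j$ by at most $4/(1+8\ell)$. Hence $|z_j(\theta_t)-z_j(\tilde\theta_t)|\le1/2$. The updated coordinate is a convex combination of $z_j(\theta_t)$ and $y+z_j(\theta_t)-z_j(\tilde\theta_t)$, both of which lie in $[-2,2]$. So $\theta_{t+1}\in\mathcal B$.

*The increments are small.* On $\mathcal B$, (5) gives $|A(g)|\le8q/h$ and $|B(g)|\le8/h$. Moreover,
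$$8q\bar\eta/h\le q\rho/(256h)\le1/256.$$
So $\theta_{t+1}$ and $\tilde\theta_t$ both differ from $\theta_t$ by at most $1/256$ in $A$ and in $B$. In particular, if $\phi_i(\theta_t)<1$, then $\phi_i(\theta_{t+1})\le3/2$.

*Above level one, the exponential moment does not grow.* Suppose $\phi_i(\theta_t)\ge1$, and take $\omega$ from Lemma 2. Along the step we have $1+B\ge1/4$. The second-order Taylor remainder of $\phi_i$ is therefore at most
$$\frac{(8\eta/h)^2}L\le\frac\eta{32L}\le\frac{\eta\omega}4.$$
Lemma 2 and Hoeffding's lemma give, conditionally on the past,
$$\mathbb E\,e^{\Lambda(\phi_i(\theta_{t+1})-\phi_i(\theta_t))}\le\exp\Big(-\tfrac34\Lambda\eta\omega+1024\,\Lambda^2\eta^2\omega/\rho\Big)\le1.$$

Combining the two cases,
$$\mathbb E\big[e^{\Lambda\phi_i(\theta_{t+1})}\mid\text{past}\big]\le\max\{e^{\Lambda\phi_i(\theta_t)},\,e^{3\Lambda/2}\}.\tag{7}$$
A mini-batch step is a convex combination of single-example steps, each with the total step size of the batch. It therefore preserves $\mathcal B$, and satisfies (7) by convexity of $e^{\Lambda\phi_i}$. Implicit steps have both properties by Lemma 3.

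Stop the process when it first leaves $K$. Since $\phi_i(\theta_0)=0$, (7) shows that the stopped value of $e^{\Lambda\phi_i}$ has mean at most $Te^{3\Lambda/2}$. An exit requires $\phi_1>2$ or $\phi_2>2$. By Markov's inequality, this has probability at most $2Te^{-\Lambda/2}$.

If there is no exit, the output lies in $K$ by convexity and Lemma 3. Then (6) gives $\mathcal E_Q(\hat\theta)\ge qL\rho/32\asymp\rho\,\Pi(\kappa,G)$. ∎

### 5.2 Upper Bound Analysis

Condition on covariates in $\Omega$. Choose a basis in which
$$\|v\|_P^2=\sum_iv_i^2,\qquad\|v\|_Q^2=\sum_i\hat\lambda_iv_i^2.$$
The *spectral candidate* at level $k<d$ takes its first $k$ coordinates from $\hat\theta_Q$ and the rest from $\hat\theta_P$. At level $k_{\max}$ it is $\hat\theta_Q$.

**Lemma 4.** There is a universal constant $C_0$ with the following property. If $k\in\mathcal I$, and either $k\ge2n_Q\epsilon_{PQ}$ or $k=k_{\max}$, then $\|\theta^{(k)}-\theta_Q^*\|_Q\le r_k$ with probability at least $1-2e^{-k}$. The same holds for the spectral candidate with $r_k^2=C_0k/n_Q$.

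**Proof of Theorem 2 and Proposition 1(i).** Let $k^*$ be the smallest level covered by Lemma 4. Then
$$k^*\le\max\{k_0,4n_Q\epsilon_{PQ}\}\le4n_QM.$$
Since $\sum_{k\in\mathcal I}2e^{-k}\le4e^{-k_0}\le\tau$, the lemma holds at all levels $k\ge k^*$ with probability at least $1-\tau$.

The radii are nondecreasing, so on this event $k^*$ passes the selection test. The output is then within $2r_{k^*}$ of $\theta^{(k^*)}$, and within $3r_{k^*}$ of $\theta^*_Q$. On $\Omega$ this gives
$$\mathcal E_Q(\hat\theta)\le18r_{k^*}^2\lesssim M\,\Pi(\hat\kappa,\epsilon_Q/M).$$
The last claim of Theorem 2 holds because $\hat\Sigma_Q$ has condition number at most $3\kappa_Q$ on $\Omega$. Applying the same selection rule to the spectral candidates proves Proposition 1(i). ∎

**Proof of Corollary 1.** Take $\tau=0.01$, so that $M\le9\rho$. The three upper bounds follow from Proposition 1(i), Theorem 2, and Theorem 2 with $\hat\kappa=\infty$.

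The first lower bound is Proposition 1(ii) applied to the marginals of Section 5.1. The second is Theorem 1.

For the third, apply Theorem 1 with $\kappa=\infty$, $T=1$ and $\bar\eta$ arbitrarily small. Then rescale coordinate $0$ so that $\Sigma_Q=I$. This rescaling leaves $\epsilon_{PQ}$, $\Omega$ and the risk of every weighted ERM unchanged. ∎

## 6 Conclusion

In linear regression, adaptive mixing can improve polynomially on the better of the two single-sample rates. Its worst-case distance from the minimax rate is $\Pi(\kappa,G)$, up to constants. After whitening by the empirical target covariance, Algorithm 1 has $\hat\kappa=1$ and pays only a logarithmic factor. Neither whitening with a fixed mixture nor scheduling without whitening achieves this.

The lower bound does not cover example-dependent weights, preconditioning, sampling without replacement across steps, or step sizes beyond (4). The upper bound is statistical: it uses exact quadratic minimizations and an eigenvalue computation, and we do not claim an SGD iteration bound for it.

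## A Missing Proofs in Section 5.1

**Proof of Lemma 1.** Let $N_j$ and $N_j'$ count the target and source examples of index $j$. Let $Z_j$ be the sum of the target noises at index $j$. Put
$$m=\frac{n_Q}{2D},\quad m'=\frac{n_P}{2D},\quad\pi=\frac{2N_0}{n_Q},\quad\pi'=\frac{2N_0'}{n_P},\quad\Gamma_j=(Z_j-2|N_j-m|)_+.$$
Each of the following four events has probability tending to one as $C\to\infty$, uniformly over the other parameters.

*(a) The event $\Omega$.* Both empirical covariances are diagonal, and every count has mean at least $(C/2)\log d$. Chernoff's bound and a union bound apply. On $\Omega$ we have $\pi,\pi'\in[\frac12,\frac32]$.

*(b) $|Z_0|/N_0\le h$.* Given $N_0\ge n_Q/4$, the variance of $Z_0/N_0$ is at most $4/n_Q\le4h^2/L$. Apply Chebyshev's inequality.

*(c) $\frac2D\sum_{j\ge1}|N_j'/m'-1|\le h/16$.* Each summand has mean at most $\sqrt{2D/n_P}\le h\sqrt{2/C}$. Apply Markov's inequality.

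*(d) $\frac1{Dm}\sum_{j\ge1}\Gamma_j\ge\frac p4\sqrt{\epsilon_Q}$.* Here $p=\mathbb P(\gamma_1-2|\gamma_2|>1)>0$, for independent standard normals $\gamma_1,\gamma_2$.

To prove (d), note that $(Z_1,N_1-m)/\sqrt m$ is a sum of independent centered vectors of norm at most $\sqrt{2/m}$. Its covariance is $\mathrm{diag}(1,1-\frac1{2D})$. By Lindeberg's theorem it converges to a standard normal vector as $m,D\to\infty$. So $\mathbb E\Gamma_j\ge p\sqrt m/2$ when $C$ is large.

Replacing one example changes $\sum_{j\ge1}\Gamma_j$ by at most $6$. By the Efron–Stein inequality, its variance is at most $18n_Q=36Dm$. Thus $\sum_{j\ge1}\Gamma_j\ge pD\sqrt m/4$, except with probability $576/(p^2D)$. Since $m^{-1/2}\ge\sqrt{\epsilon_Q}$, this gives (d).

Now assume (a)–(d), and let $\mathcal J=\{j\ge1:\Gamma_j>0\}$. Averaging (5) gives, for $j\ge1$,
$$\begin{aligned}z_0(\bar g_P)&=-\pi'z_0/L,&z_j(\bar g_P)&=-(N_j'/m')\,z_j,\\ z_0(\bar g_Q)&=\pi q\,(h+Z_0/N_0-z_0),&z_j(\bar g_Q)&=(Z_j-N_jz_j)/m.\end{aligned}$$
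The two claims about $A$ follow using (b). The source bound on $B$ follows from (c) and $|z_j|\le2$.

For $j\in\mathcal J$ we have $z_j(\bar g_Q)\ge-z_j+\Gamma_j/m$. By (d),
$$B(\bar g_Q)+B\ \ge\ \frac{p\sqrt{\epsilon_Q}}{4h}=\frac{p\,q\,e^{100L}}{4\sqrt L}\ \ge\ 112\,qLe^{90L},$$
where the last inequality holds for $C$ large. ∎

**Proof of Lemma 2.** Write $A,B$ for the values at $\theta$, and $\tilde A,\tilde B$ for those at $\tilde\theta$. By (5), an update affects only one of the two functionals. We have $|B(g)|\le8/h$ on both samples, $|A(g)|\le8q/h$ on the target, and $|A(g)|\le4/(Lh)$ on the source.

*Case $i=1$.* Here $\tilde B\le-3/16$. By Lemma 1, $B(\bar g_\mu(\tilde\theta))\ge1/8$ for both $\mu$. Take $\omega=1/2$. The squared increment is at most $1024/h^2\le2048\,\omega/\rho$.

For $i=2$, the bounds $\phi_2\ge1$ and $B\ge-1/2$ give $4A\ge7/8$, and so $\tilde A\ge1/8$.

*Case $i=2$, source.* By Lemma 1,
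$$\nabla\phi_2(\theta)^\top\bar g_P(\tilde\theta)\le-\frac{4\pi'\tilde A}L+\frac1{8L}\cdot\frac{B+1/8}{1+B}\le-\frac1{4L}+\frac1{8L}.$$
Take $\omega=1/(8L)$. The squared increment is at most $256/(Lh)^2\le2048\,\omega/\rho$.

*Case $i=2$, target.* By Lemma 1,
$$\nabla\phi_2(\theta)^\top\bar g_Q(\tilde\theta)\le4\pi q(2-\tilde A)+\frac1{8L}-\frac{14\,qe^{90L}}{1+B}.$$
If $\tilde A\ge3$, the right side is at most $-2q+1/8$. Otherwise $A<3+\frac1{16}$, and $\phi_2\ge1$ gives $\log(1+B)\le8L(4A-1)\le90L$. The right side is then at most $12q+1/8-14q$.

In both situations we may take $\omega=q$. The squared increment is at most $1024\,q^2/h^2\le2048\,\omega/\rho$. ∎

**Proof of Lemma 3.** On $\Omega$, the objective (3) is strictly convex. Let $\theta^+$ be its minimizer *over $K$*. Half of its negative gradient at $\theta^+$ is
$$v=\alpha_1\bar g_P(\theta^+)+\alpha_2\bar g_Q(\theta^+)+\alpha_3(0-\theta^+)+\alpha_4(\theta-\theta^+).$$

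Each of these four directions is feasible for $K$ at $\theta^+$. For the last two, this follows from $0,\theta\in K$. A small step along $\bar g_\mu(\theta^+)$ stays in $\mathcal B$ by (5), and strictly decreases any active $\phi_i$ by Lemma 2.

Feasible directions form a convex cone, so $v$ is feasible. Optimality of $\theta^+$ then forces $v=0$. Hence $\theta^+\in K$ is the unconstrained minimizer.

Finally, suppose $\phi_i(\theta^+)>\max\{1,\phi_i(\theta)\}$. Then $\nabla\phi_i(\theta^+)$ has negative inner product with all four directions: with the first two by Lemma 2, and with the last two by convexity of $\phi_i$. This contradicts $v=0$. ∎

## B Missing Proofs in Section 5.2

We use the following consequence of [12]. If $\mathbb Ee^{u^\top\zeta}\le e^{\|u\|^2/2}$ for all $u$, then for any matrix $H$, with probability at least $1-e^{-k}$,
$$\|H\zeta\|^2\le2\|H\|_{\mathrm F}^2+3k\|H\|_{\mathrm{op}}^2.\tag{8}$$
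Given the covariates, $\sqrt{n_\mu}\,\hat\Sigma_\mu^{1/2}(\hat\theta_\mu-\theta_\mu^*)$ satisfies this hypothesis.

**Proof of Lemma 4.** For $k=k_{\max}\ge d$, the claim is immediate from (8). So let $k<d$, and put $M_k=k/n_Q\ge2\epsilon_{PQ}$. Multiplying all covariates by a common scalar, we may assume $\lambda_{\min}(\hat\Sigma_Q)=1$. Then
$$\|v\|^2\le\|v\|_Q^2\le\hat\kappa\|v\|^2.$$

In the basis of Section 5.2, call the span of the first $k$ vectors the *head*, and the span of the others the *tail*. Define
$$\|v\|_*^2=\sum_i\min\{\hat\lambda_i,\bar\lambda\}\,v_i^2.$$
This equals $\bar\lambda\|v\|_P^2$ on the head and $\|v\|_Q^2$ on the tail, and it never exceeds either quantity.

*Step 1: the source error.* Let $\Delta=\hat\theta_P-\theta_Q^*$. Since $\epsilon_{PQ}<\epsilon_Q$, the rate (2) is attained by its second term, at some index $k'\le k/2$. On $\Omega$ we have $\hat\lambda_i\le3\lambda_i$, and therefore
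$$b\le M_k,\qquad a\bar\lambda\lesssim M_k,\qquad\frac{k\bar\lambda}{2n_P}\le\sum_{i>k'}\frac{\hat\lambda_i}{n_P}\lesssim M_k.$$
By (8), $\|\hat\theta_P-\theta_P^*\|_*^2\lesssim M_k$ with probability at least $1-e^{-k}$. Also $\|\theta_P^*-\theta^\circ\|_*^2\le\frac32a\bar\lambda$ and $\|\theta^\circ-\theta_Q^*\|_*^2\le\frac32b$. Hence
$$\|\Delta\|_*^2\lesssim M_k.\tag{9}$$

The spectral candidate has squared tail error at most $\|\Delta\|_*^2$. By (8), its squared head error is at most $5M_k$ with probability at least $1-e^{-k}$. This proves the claim for that candidate.

*Step 2: decomposition.* Let $W$ multiply coordinate $i$ by $w_i=\hat\lambda_i/(\hat\lambda_i+\bar\kappa\bar\lambda)$. Let $F=(I+\bar\lambda\hat\Sigma_P)^{-s}$, defined in the original Euclidean coordinates. Algorithm 1 produces $\theta^{(k)}=\hat\theta_P+FW(\hat\theta_Q-\hat\theta_P)$, so
$$\theta^{(k)}-\theta_Q^*=(I-W)\Delta+(I-F)W\Delta+FW(\hat\theta_Q-\theta_Q^*).\tag{10}$$
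Note that $s\ge1$ implies $\bar\kappa=\hat\kappa$.

*Step 3: the first two terms.* Since $\hat\lambda_i(1-w_i)^2\le\min\{\hat\lambda_i,\bar\kappa\bar\lambda\}$,
$$\|(I-W)\Delta\|_Q^2\le\bar\kappa\|\Delta\|_*^2.$$

The second term vanishes if $s=0$. If $s\ge1$, the inequality $(1-(1+u)^{-s})^2\le\min\{1,su\}$ for $u\ge0$ gives
$$\|(I-F)v\|_Q^2\le\bar\kappa\|(I-F)v\|^2\le\bar\kappa s\min\{\|v\|_Q^2,\ \bar\lambda\|v\|_P^2\}.$$
Applying this separately to the head and tail parts of $W\Delta$ yields
$$\|(I-F)W\Delta\|_Q^2\le2\bar\kappa s\|\Delta\|_*^2.$$

*Step 4: the third term.* View $FW$ as an operator on $(\mathbb R^d,\|\cdot\|_Q)$. The map $W$ contracts $\|\cdot\|_Q$ and $F$ contracts $\|\cdot\|$, with $F=I$ when $s=0$. So $\|FW\|_{\mathrm{op}}^2\le\bar\kappa$. We claim that
$$\|FWv\|_Q^2\le4^{-s}\bar\kappa^{-2}\|v\|_Q^2\tag{11}$$
on a subspace of codimension at most $3k$.

For $v$ in the tail, $\|Wv\|_Q\le\|v\|_Q/\bar\kappa$. This proves the claim when $s=0$.

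Now let $s\ge1$. On the tail we have $\bar\lambda\|v\|_P^2\ge\|v\|_Q^2\ge\|v\|^2$, so $\bar\lambda\hat\Sigma_P$ has at most $k$ eigenvalues below $1$. Require that $v$ lie in the tail, that $Wv$ be Euclidean-orthogonal to the corresponding eigenvectors, and that $FWv$ lie in the tail. These are at most $3k$ linear conditions, and under them
$$\|FWv\|_Q^2\le\bar\lambda\|FWv\|_P^2\le\sup_{u\ge1}\frac u{(1+u)^{2s}}\,\|Wv\|^2\le4^{-s}\|Wv\|_Q^2.$$
This proves (11).

Since $4^{-s}\le k\bar\kappa^3/d$, it follows that
$$\|FW\|_{\mathrm F}^2\le3k\bar\kappa+d\,4^{-s}\bar\kappa^{-2}\le4k\bar\kappa.$$
By (8), the third term of (10) has squared norm at most $11\bar\kappa M_k$, with probability at least $1-e^{-k}$.

Combining this with (9) and Step 3,
$$\|\theta^{(k)}-\theta_Q^*\|_Q^2\lesssim\bar\kappa(1+s)M_k\le3M_k\,\Pi(\hat\kappa,d/k).\qquad∎$$

## C Proof of Proposition 1(ii)

This is Assouad's argument. Choose coordinates in which $\Sigma_P=I$ and $\Sigma_Q=\mathrm{diag}(\lambda_i)$. Define
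$$V_1=\sum_i\min\Big\{\frac1{n_Q},\frac{\lambda_i}{n_P}\Big\},\qquad V_2=\min\{\epsilon_Q,b\},\qquad V_3=\min_k\Big[\frac k{n_Q}+a\lambda_{k+1}\Big].$$
In (2), take the larger of $\#\{i:\lambda_i\ge n_P/n_Q\}$ and the index minimizing $V_3$. This shows $\epsilon_{PQ}\le V_1+V_2+V_3$. It therefore suffices to prove a lower bound of order $V_j$ for each $j$.

Let $\theta_Q^*=\frac1{10}\sum_i\sigma_it_ie_i$, with independent uniform signs $\sigma_i$. We use three choices of $t$ and $\theta_P^*$.

1. Take $\theta_P^*=\theta_Q^*$ and $\lambda_it_i^2=\min\{1/n_Q,\lambda_i/n_P\}$.
2. Take $\theta_P^*=0$ and $\lambda_it_i^2=\min\{1/n_Q,b/d\}$.
3. Take $\theta_P^*=0$, and let $k$ be the largest index with $k/n_Q\le a\lambda_k$. Set $\lambda_it_i^2=\mathbb 1\{i\le k\}/n_Q$. Then $\sum_it_i^2\le a$ and $V_3\le3k/n_Q$. If no such index exists, set $t_1^2=a$ and all other $t_i=0$.

Each pair is $(a,b)$-close, with $\theta^\circ=0$ in choice 2 and $\theta^\circ=\theta_Q^*$ otherwise. In choice $j$ we have $\sum_i\lambda_it_i^2\ge V_j/3$.

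Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $0.04$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $0.42$.

Weight coordinate $i$ by $\lambda_it_i^2$. The weighted fraction of wrong signs lies in $[0,1]$ and has mean at least $0.42$, so it is at least $0.1$ with probability at least $1/3$. A wrong sign at coordinate $i$ adds at least $\lambda_it_i^2/100$ to the excess risk. Hence, for some fixed choice of signs, $\mathcal E_Q(\hat\theta)\ge V_j/3000$ with probability at least $1/3$. ∎
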